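\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\PM}{\mathfrak{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cut}{\lr{-}_1}
\newcommand{\err}{\mathsf{err}}
\newcommand{\mk}{\mathsf{mk}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\til}{\mathsf{til}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\e}{\mathbf{e}}
\allowdisplaybreaks

\begin{document}
\title{One Step off the Right Path: The Modal Logic of Supervised Learning after a Mistake}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Step off the Right Path}
\institute{}
\maketitle

\begin{abstract}
The modal logic of supervised learning (SLL) evaluates formulas at the history of a Learner who may have followed wrong links. At the starting node, its validities are recursively axiomatizable, and it is the fragment of first-order logic invariant under learning bisimulation. We ask what becomes of these two results once the game is under way, on arbitrary (possibly infinite) graphs. Both persist while Learner has made no mistake, and both fail when she has made one. Over histories with exactly one wrong link, and over all histories, validity is $\Pi^0_2$-complete. Over histories with one wrong link, the invariant first-order formulas have no effective syntax: no invariant language with an effective first-order translation expresses them all. Over all histories, with a predicate for the order of the mistakes, even the extension of SLL with least and greatest fixpoints misses an invariant first-order property.
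\end{abstract}

\section{Introduction}\label{sec:intro}

A sabotage game can be read as a lesson, in which Learner walks through a graph of conjectures while Teacher removes bad inferences \cite{gkv}. Baltag, Li and Pedersen \cite{blp,blpj} refined this picture so that it matters how Learner got to where she is. In their \textit{supervised learning game (SLG)}, some of the links available to her are wrong. If she has used one, Teacher may cut it and send her back to the point where she took it. Formulas of the accompanying \textit{modal logic of supervised learning (SLL)} are therefore evaluated at a whole history.

Two results of \cite{blp} show that SLL is well behaved despite being undecidable. Its validities are recursively enumerable (r.e.), and it defines exactly the first-order properties invariant under a suitable notion of bisimulation. However, both results concern histories that consist of a single node. There Learner has not yet moved, and Teacher has nothing to take back. This suggests a question: \textit{what is the logic of a lesson in progress?} There are several reasons to ask it.

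\begin{itemize}
\item[$\bullet$] SLG was designed to separate success from Gettier cases, where Learner reaches the goal by a faulty argument. A Gettier case is a history with a mistake in it.
\item[$\bullet$] A law of the starting node need not survive a move. For instance, $[-]_1\bot$ belongs to SLL, but $\blacksquare[-]_1\bot$ does not. The laws that may be used inside any context are those that hold at all histories.
\item[$\bullet$] Satisfiability is defined in \cite{blp} with arbitrary histories, and validity with singletons. It is not obvious how far apart the two conventions are.
\end{itemize}

One might expect a bounded number of mistakes to be harmless, since a formula sees only the mistakes and the current node, and each mistake costs just two first-order parameters. But these parameters are tied together: the mistake lies \textit{finitely many} steps behind Learner. We show that this one constraint changes the logic drastically. Our results are as follows.

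\begin{itemize}
\item[$\bullet$] Over histories with one mistake, some invariant first-order formulas are not expressible in SLL. Moreover, no invariant language with an effective first-order translation expresses all of them (Theorem \ref{thm:syntax}).
\item[$\bullet$] Fixpoints, which \cite{blp} suggests adding for the sake of winning strategies, do not restore the characterization over all histories (Theorem \ref{thm:fix}).
\item[$\bullet$] Validity is $\Pi^0_2$-complete over histories with one mistake, and over all histories (Theorem \ref{thm:valid}). Over all histories, a choice of operators is recursively axiomatizable exactly when it omits Learner's step or Teacher's path cut (Theorem \ref{thm:frag}).
\end{itemize}

The threshold of one mistake is exact: over histories without mistakes, both results of \cite{blp} remain true (Proposition \ref{prop:zero}).

\medskip

\noindent\textit{Outline.} Section \ref{sec:logic} recalls SLL and collects some tools. Section \ref{sec:grid} shows how one mistake lets a formula describe a computation on a finite input of unknown size. Section \ref{sec:expr} treats expressive power, and Section \ref{sec:sat} treats satisfiability and validity. Section \ref{sec:concl} discusses related work and open problems.

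\section{SLL at Arbitrary Histories}\label{sec:logic}

We first recall the definitions and results of \cite{blp} that we need. Then we relate validity at all histories to SLL itself, and make three preliminary observations.

\subsection{Language and Semantics}

\begin{definition}[Language and Models]
The language $\Lg$ over a countable set of atoms $p$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\blacklozenge\varphi\mid\cut\varphi\mid\lr{-}_2\varphi\mid\lr{+}\varphi,$$
with duals $\blacksquare$, $[-]_1$, $[-]_2$, $[+]$. A model $\M=\lr{W,R_1,R_2,V}$ has a conjectured relation $R_1$, a correct relation $R_2$ and a valuation $V$. A history of length $\ell$ is an $R_1$-path $S=\lr{w_0,\dots,w_\ell}$. Its last point is $e(S)$, and $\lr{\M,S}$ is a pointed model.
\end{definition}

A \textit{link} is a pair in $R_1$, written $ab$; we call $a$ its \textit{tail} and $b$ a \textit{successor} of $a$. A link is \textit{correct} if it is in $R_2$, and \textit{wrong} otherwise. The \textit{mistakes} of $S$ are the wrong links that it traverses; a link traversed repeatedly counts once. For a mistake $ab$, the history $S|_{ab}$ is the part of $S$ before its first traversal of $ab$, so it ends in $a$. The models $\M\ominus ab$ and $\M\oplus ab$ result from removing $ab$ from $R_1$ and adding it to $R_1$.

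\begin{definition}[Semantics]
An atom $p$ is true at $\lr{\M,S}$ if $e(S)\in V(p)$. The Boolean clauses are standard. Each modality says that some move of its kind leads to a pointed model where its argument is true:
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
Operator & Choice & Result\\
\hline
$\blacklozenge$ & a successor $y$ of $e(S)$ & $\lr{\M,S;y}$\\
$\cut$ & a mistake $ab$ of $S$ & $\lr{\M\ominus ab,S|_{ab}}$\\
$\lr{-}_2$ & a wrong link $ab$ that is not a mistake of $S$ & $\lr{\M\ominus ab,S}$\\
$\lr{+}$ & a pair $ab\in R_2\setminus R_1$ & $\lr{\M\oplus ab,S}$\\
\hline
\end{tabular}
\end{center}
\end{definition}

Let $\PM$ be the class of all pointed models, $\PM^\bullet$ the class of those whose history has length $0$, and $\PM^n$ the class of those with exactly $n$ mistakes. SLL is the set of formulas valid in $\PM^\bullet$. We write SLL$^*$ for the set of formulas valid in $\PM$.

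An \textit{l-bisimulation} is a relation between pointed models that preserves atoms and satisfies the back and forth conditions for each of the four kinds of move. A property is \textit{invariant} on a class if l-bisimilar members of the class agree on it. Let $\Lg_1$ be the first-order language with equality, $R_1$, $R_2$, and a unary predicate for each atom. We use the following results from \cite[Theorems 1--4]{blp}.

\begin{itemize}
\item[(B1)] $\Lg$ translates effectively into $\Lg_1$ on $\PM^\bullet$. Hence SLL is r.e.
\item[(B2)] Pointed models that are l-bisimilar satisfy the same $\Lg$-formulas.
\item[(B3)] If two $\omega$-saturated pointed models satisfy the same $\Lg$-formulas, then they are l-bisimilar.
\item[(B4)] An $\Lg_1$-formula $\alpha(x)$ is invariant on $\PM^\bullet$ iff it is equivalent there to an $\Lg$-formula.
\end{itemize}

\subsection{Application: Laws of a Game in Progress}

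The set SLL$^*$ can be described without mentioning long histories at all. Call $\varphi$ and $\psi$ \textit{interchangeable} if $\theta[\varphi]\leftrightarrow\theta[\psi]$ is in SLL for every context $\theta[\cdot]$.

\begin{proposition}\label{prop:laws}
A formula $\varphi$ is in {\rm SLL}$^*$ iff $\blacksquare^\ell\varphi$ is in {\rm SLL} for all $\ell$. Formulas $\varphi$ and $\psi$ are interchangeable iff $\varphi\leftrightarrow\psi$ is in {\rm SLL}$^*$.
\end{proposition}

\begin{proof}
The histories of length $\ell$ are those obtained from singletons by $\ell$ steps. This gives the first claim. If $\varphi\leftrightarrow\psi$ is in SLL$^*$, interchangeability follows by induction on the context, because $\PM$ is closed under moves. For the converse, use the contexts $\blacksquare^\ell(\cdot\leftrightarrow\psi)$. \qed
\end{proof}

So SLL$^*$ is the largest subset of SLL closed under necessitation for $\blacksquare$.

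\subsection{Preliminary Observations}

Our first observation is that most of the history can be forgotten. A \textit{state} is a triple $\lr{\M,L,x}$, where $x\in W$ and $L$ is a finite list of distinct wrong links. The state of $\lr{\M,S}$ consists of $\M$, the mistakes of $S$ in order of first traversal, and $e(S)$. Moves act on states as follows.
\begin{itemize}
\item[$\bullet$] A $\blacklozenge$-move goes to a successor $y$ of $x$, and appends $xy$ to $L$ if this link is wrong and not yet listed.
\item[$\bullet$] A $\cut$-move deletes a listed link $ab$, goes to $a$, and keeps the part of $L$ before $ab$.
\item[$\bullet$] A $\lr{-}_2$-move deletes an unlisted wrong link, and a $\lr{+}$-move adds a pair from $R_2\setminus R_1$. Neither changes $L$ or $x$.
\end{itemize}
By the definition of $S|_{ab}$, these moves match those on pointed models exactly. Hence a pointed model and its state satisfy the same formulas, and we pass freely between the two. Note that formulas can also be evaluated at states that come from no history. The formula
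$$\err_n:=\cut^n\top\land\neg\cut^{n+1}\top$$
says that the list has exactly $n$ entries.

\begin{proposition}\label{prop:zero}
The formulas valid in $\PM^0$ are those of {\rm SLL}, and {\rm(B4)} holds with $\PM^0$ in place of $\PM^\bullet$.
\end{proposition}

\begin{proof}
We have $\PM^\bullet\subseteq\PM^0$, and each $\lr{\M,S}\in\PM^0$ has the same state as $\lr{\M,\lr{e(S)}}$. \qed
\end{proof}

Second, states are first-order structures. Let $\Lg_1^\preceq$ extend $\Lg_1$ by a 4-ary predicate $ab\preceq a'b'$, which says that both links are listed and the first is not later than the second.

\begin{lemma}\label{lem:trans}
For each $\varphi\in\Lg$ one can compute a formula $\varphi^\dagger(x)\in\Lg_1^\preceq$ that is equivalent to $\varphi$ at all states.
\end{lemma}

\begin{proof}
Use induction on $\varphi$. Each move chooses one or two points subject to a quantifier-free condition. The new $R_1$ and $\preceq$ have quantifier-free definitions from the old relations, $x$ and the chosen points. Quantify over these points, and substitute the definitions and the new current point into the translation of the argument. \qed
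\end{proof}

For lists of the form $\lr{uv}$, the predicate $\preceq$ is definable from $u$ and $v$. This gives a translation $\varphi^1(u,v,x)\in\Lg_1$. Likewise $\preceq$ is definable from the points of a history of length $\ell$, which gives a translation into $\Lg_1$ with free variables $x_0,\dots,x_\ell$.

Third, Teacher can leave a mark on a point. Fix atoms $c$ and $r$, and let $f:=r\land\neg c$. We call $c$-points \textit{cells} and $f$-points \textit{flags}, so no flag is a cell. Define
\begin{align*}
\Box\varphi&:=\blacksquare(c\to\varphi), & \mk&:=\blacksquare\neg f,\\
\Diamond\varphi&:=\blacklozenge(c\land\varphi), & \dn\varphi&:=\blacklozenge(f\land\cut(\mk\land\varphi)).
\end{align*}
A point is \textit{marked} if it has no flag successor. A list is \textit{clean} if, for every listed link $ab$, the point $a$ has a flag successor other than $b$. Thus the list is clean iff $[-]_1\blacklozenge f$ holds.

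\begin{lemma}\label{lem:mark}
Let $L$ be clean. Then $\M,L,a\vDash\dn\varphi$ iff $a$ has exactly one flag successor $a'$, the link $aa'$ is wrong, and $\M\ominus aa',L,a\vDash\varphi$. In that case $aa'$ is not in $L$.
\end{lemma}

\begin{proof}
Suppose $\dn\varphi$ holds through a step to the flag $a'$. Cutting a link of $L$ leads to an unmarked point, since $L$ is clean. So the link cut is a new entry of the list, which can only be $aa'$. Hence $aa'$ is wrong, the list returns to $L$, and $\mk$ says that $a$ has no other flag successor. Conversely, if $a'$ is the only flag successor of $a$, then $aa'$ is not in $L$ by cleanliness. If it is wrong, it can be traversed and then cut. \qed
\end{proof}

We refer to the deletion of $aa'$ as \textit{marking} $a$. It changes no link into a cell.

\section{Describing Computations with One Mistake}\label{sec:grid}

In this section we construct formulas $\chi_k$ that describe a run of the $k$-th Turing machine. The input is written along Learner's history, and this is what forces it to be finite.

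\subsection{Tiles}

Let $T_0,T_1,\dots$ be a standard enumeration of Turing machines with inputs in $\N$. Fix a deterministic machine $U$ with a one-way infinite tape that, on input $1^k0w$ with $w\in\{0,1\}^*$, simulates $T_k$ on the number $|w|$. It halts iff $T_k$ does, and takes at least as many steps.

Configurations of $U$ are infinite words over a finite set $A$ of tape symbols, some of which carry a control state. The initial configuration on $\sigma\in\{0,1\}^*$ is $(q_0,\vdash)\,\sigma\dashv$ followed by blanks. The \textit{window} at a square consists of its symbol and those of its two neighbours, with $\#\notin A$ to the left of the first square. There is a partial function $\Delta$ on windows such that a configuration is non-halting iff $\Delta$ is defined at all its windows, and then $\Delta$ gives the symbols of the next configuration.

A \textit{tile} is a tuple $t=(s_1,s_2,s_3,\varepsilon)$ with $s_1\in A\cup\{\#\}$, $s_2,s_3\in A$ and $\varepsilon\in\{0,1\}$. If $\varepsilon=0$, we require that $s_2s_3$ occur in some initial configuration. Put
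\begin{align*}
t\rhd_1t'\quad&\text{iff}\quad s_1'=s_2,\ s_2'=s_3\text{ and }\varepsilon'=\varepsilon;\\
t\rhd_2t'\quad&\text{iff}\quad \varepsilon'=1,\ s_2'=\Delta(s_1,s_2,s_3),\text{ and }(s_1=\#\Leftrightarrow s_1'=\#).
\end{align*}
Let $\e_1=(1,0)$ and $\e_2=(0,1)$. A \textit{tiling} of a subset of $\N^2$ is an assignment $\tau$ of tiles with $\tau(\mathbf{y})\rhd_i\tau(\mathbf{y}+\e_i)$ whenever both are defined. A \textit{start tile} has the form $(\#,(q_0,\vdash),s_3,0)$, and an \textit{end tile} has the form $(s_1,\dashv,s_3,0)$.

If $U$ makes at least $N$ steps on $\sigma$, the windows of its configurations $0,\dots,N$ tile the rows $0,\dots,N$, with $\varepsilon=0$ in row $0$ only. In the other direction we have:

\begin{lemma}\label{lem:tiles}
In a tiling of $\N^2$ with a start tile at the origin, no tile of column $0$ has a $\rhd_1$-predecessor, and no tile of row $0$ has a $\rhd_2$-predecessor. If an end tile occurs, then the symbols $s_2$ of row $0$ form the initial configuration of an input on which $U$ diverges.
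\end{lemma}

\begin{proof}
Column $0$ has $s_1=\#$ throughout, and row $0$ has $\varepsilon=0$ throughout. This gives the first claim. All other rows have $\varepsilon=1$, so an end tile must lie in row $0$. By the condition on $s_2s_3$, that row reads $(q_0,\vdash)$, then bits up to the first $\dashv$, then blanks. In each row, $\rhd_1$ makes the tiles the windows of the word of symbols $s_2$. By $\rhd_2$ and induction, row $j$ is the $j$-th configuration, and it is non-halting. \qed
\end{proof}

\subsection{The Formulas $\chi_k$}

We use an atom $\til_t$ for each tile, an atom $\col_\kappa$ for each \textit{colour} $\kappa\in(\mathbb{Z}/3)^2$, and an atom $h$. Cells satisfying $h$ are \textit{exits}. Let $\mathsf{start}$, $\mathsf{end}$ and $\mathsf{bit}_b$ be the disjunctions of $\til_t$ over the start tiles, the end tiles, and the tiles with $s_2=b$. Let $\mathsf{one}$ say that exactly one colour atom and exactly one tile atom hold. For given $k$, put
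$$\pi_{k+1}:=\Diamond(\col_{(k+1,0)}\land\mathsf{bit}_0),\qquad \pi_i:=\Diamond(\col_{(i,0)}\land\mathsf{bit}_1\land\pi_{i+1})\quad(1\le i\le k).$$
The formula $\chi_k$ is the conjunction of the following:
\begin{align*}
(\textit{Base})\quad&\neg c\land\blacklozenge f\land\err_1\land\cut(c\land\blacklozenge f)\land\blacksquare\,\err_2\\
(\textit{Cell})\quad&\Box(\mathsf{one}\land\blacklozenge f\land\blacksquare(\neg f\to\blacklozenge f\land\err_2))\\
(\textit{Spy})\quad&\Box\Box\dn\cut(\neg c\land\Diamond\mk)\\
(\textit{Door})\quad&\dn\Box\blacksquare(c\lor f\lor\mk)\ \land\ \Box(h\to\blacklozenge(\neg c\land\neg f))\\
(\textit{Sym})\quad&\Box\dn\Box\Diamond\mk\\
(\textit{Loop})\quad&\textstyle\Box\bigwedge_\kappa(\col_\kappa\to\dn\Box^4(\col_\kappa\to\mk))\\
(\textit{Adj})\quad&\textstyle\Box\bigwedge_\kappa(\col_\kappa\to\Box\bigvee_{\mathbf{d}\in\{\pm\e_1,\pm\e_2\}}\col_{\kappa+\mathbf{d}})\\
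(\textit{Ext})\quad&\textstyle\Box\bigwedge_\kappa(\col_\kappa\land\neg h\to\Diamond\col_{\kappa+\e_1}\land\Diamond\col_{\kappa+\e_2})\\
(\textit{Match})\quad&\textstyle\Box\bigwedge_{\kappa,t,i}(\col_\kappa\land\til_t\to\Box(\col_{\kappa+\e_i}\to\bigvee_{t\rhd_it'}\til_{t'}))\\
(\textit{Init})\quad&\Diamond(\col_{(0,0)}\land\mathsf{start}\land\pi_1\land\dn\cut\mk)
\end{align*}
The set of atoms does not depend on $k$.

\begin{lemma}\label{lem:spy}
Suppose $\M,\lr{uv},z\vDash\chi_k$, and let $C$ be the set of cell successors of $z$.
\begin{itemize}
\item[(a)] $C$ is closed under cell successors, and $u\in C$ is the witness for {\rm(\textit{Init})}.
\item[(b)] The links from $C$ to flags and the links leaving $z$ are wrong and differ from $uv$.
\item[(c)] Every link from $C$ to a non-flag ends in $C\cup\{z\}$, and it is correct or equal to $uv$. Every exit in $C$ has such a link to $z$.
\item[(d)] $R_1$ is symmetric on $C$, and a walk of length $4$ in $C$ between points of the same colour ends where it began.
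\end{itemize}
\end{lemma}

\begin{proof}
By (\textit{Base}), $z$ is an unmarked non-cell, $u$ is a cell, and $\lr{uv}$ is clean. Also, every link leaving $z$ is wrong and differs from $uv$. So a step to $a\in C$ produces the list $\lr{uv,za}$, which is clean because $a$ is not a flag. By (\textit{Cell}), $a$ and its non-flag successors $b$ are unmarked, and the step to such a $b$ leaves the list unchanged. Hence $ab$ is correct or equal to $uv$. In particular, Lemma \ref{lem:mark} applies to every occurrence of $\dn$ in $\chi_k$.

(a) Let $b$ be a cell successor of $a\in C$. By (\textit{Spy}), after marking $b$ we can cut a listed link whose tail is not a cell. This link is $za$. Then $z$ has a marked cell successor. No member of $C$ was marked before, and $b$ is the only cell that has lost a link. So $b\in C$.

Next let $a\in C$ witness (\textit{Init}). After marking $a$, cutting $uv$ or $za$ leads to a marked point. The point $z$ keeps its flag successor. So does $u$, unless $u=a$. Hence $u=a$.

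(b) By (\textit{Sym}), every $a\in C$ can be marked. Now apply Lemma \ref{lem:mark}.

(c) A successor of $a\in C$ that is neither a cell nor a flag is unmarked. By (\textit{Door}), it becomes marked when $z$ is marked, so it is $z$. The second conjunct of (\textit{Door}) gives the claim about exits.

(d) After marking $a\in C$, the only marked member of $C$ is $a$. By (a), the two claims are then what (\textit{Sym}) and (\textit{Loop}) say. \qed
\end{proof}

The next lemma is where it matters that the mistake lies on an actual history.

\begin{lemma}\label{lem:grid}
Let $\lr{\M,S}\in\PM^1$ have the mistake $uv$, and let $x=e(S)$ satisfy $c\land\mathsf{end}$. Suppose $\M,\lr{uv},z\vDash\chi_k$. Let $C$ be as above, and let $K$ be the connected component of $u$ in $C$. Then $x\in K$. If $K$ contains no exit, then $T_k$ diverges on some input.
\end{lemma}

\begin{proof}
Follow $S$ from an occurrence of $u$. By Lemma \ref{lem:spy}(b,c), it can leave $K$ only by stepping to $z$. It could not continue from $z$ without a second mistake, and $z\ne x$. So $S$ stays in $K$, and $x\in K$.

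Suppose $K$ has no exit. Two neighbours $b,b'\in C$ of $a\in K$ with the same colour are equal, by the walk $b,a,b,a,b'$. Hence, by (\textit{Ext}), each $a\in K$ of colour $\kappa$ has a unique neighbour $\rho_ia\in K$ of colour $\kappa+\e_i$. The walk
$$\rho_2\rho_1a,\ \rho_1a,\ a,\ \rho_2a,\ \rho_1\rho_2a$$
shows that $\rho_1$ and $\rho_2$ commute. Put $g(i,j)=\rho_1^i\rho_2^ju$. Then $g(\mathbf{y})$ has colour $\mathbf{y}$ modulo $3$. By (\textit{Match}), the tiles of the points $g(\mathbf{y})$ form a tiling of $\N^2$, and the origin carries a start tile.

We claim that $g$ is onto $K$. Let $b\in C$ be a neighbour of $g(\mathbf{y})$. By (\textit{Adj}), it has colour $\mathbf{y}+\mathbf{d}$ for some $\mathbf{d}=\pm\e_i$. If $\mathbf{y}+\mathbf{d}\in\N^2$, then $b=g(\mathbf{y}+\mathbf{d})$ by uniqueness. Otherwise $\mathbf{d}=-\e_i$ and the $i$-th coordinate of $\mathbf{y}$ is $0$. Then symmetry and (\textit{Match}) make the tile of $b$ a $\rhd_i$-predecessor of the tile at $\mathbf{y}$, contrary to Lemma \ref{lem:tiles}. This proves the claim.

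Since $x\in K$, an end tile occurs in the tiling. By Lemma \ref{lem:tiles}, row $0$ spells an input on which $U$ diverges. By $\pi_1$, this input has the form $1^k0w$. So $T_k$ diverges on $|w|$. \qed
\end{proof}

We now give the intended models. Let $\sigma=1^k0w$ and $\ell=|\sigma|+1$. Let $\ell\le N\le\omega$, and suppose $U$ makes at least $N$ steps on $\sigma$. The model $\mathcal{G}(\sigma,N)$ is defined as follows.
\begin{itemize}
\item[$\bullet$] Its cells are the $(i,j)\in\N^2$ with $i,j\le N$. They are coloured modulo $3$ and tiled by the run of $U$. The exits are the cells with a coordinate equal to $N$, so there are none if $N=\omega$. There are two more points, a flag $o$ and a non-flag $z$.
\item[$\bullet$] There are links in both directions between cells at distance $1$, from $z$ to every cell, and from $z$ and every cell to $o$. If $N$ is finite, each exit has a link to $z$. If $N=\omega$, the cell $(\ell,0)$ has a link to $z$.
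\item[$\bullet$] The wrong links are those leaving $z$, those entering $o$, and the link $uv$ from $(0,0)$ to $(1,0)$. The other links form $R_2$.
\end{itemize}
The history $S_\ell=\lr{(0,0),(1,0),\dots,(\ell,0)}$ has the single mistake $uv$, and its last point carries an end tile.

\begin{lemma}\label{lem:model}
$\mathcal{G}(\sigma,N),\lr{uv},z\vDash\chi_k$.
\end{lemma}

\begin{proof}
(\textit{Base}), (\textit{Cell}), (\textit{Adj}), (\textit{Ext}) and (\textit{Match}) hold by construction. The point $z$ and every cell can be marked, which gives (\textit{Door}) and (\textit{Sym}). For (\textit{Spy}), after the steps $z,a,b$ we mark $b$ and cut $za$; the link $zb$ survives because $a\ne b$. For (\textit{Init}), we step to $u$, mark it and cut $uv$. For (\textit{Loop}), four unit steps have a displacement $(i,j)$ with $|i|+|j|\in\{0,2,4\}$, and the only such vector divisible by $3$ is zero. \qed
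\end{proof}

\section{Expressive Power after a Mistake}\label{sec:expr}

We now ask whether (B4) extends beyond $\PM^0$. On $\PM^1$ the first-order language needs no new predicates: an $\Lg_1$-formula $\alpha(u,v,x)$ is read with $uv$ as the mistake and $x$ as the current point.

\subsection{Histories of Fixed Length}

For each fixed length, the argument for (B4) still works, and it is effective. Let $\PM^1_\ell$ consist of the members of $\PM^1$ whose history has length $\ell$.

\begin{proposition}\label{prop:fixed}
If an $\Lg_1$-formula $\beta(x_0,\dots,x_\ell)$ is invariant on $\PM^1_\ell$, then it is equivalent there to an $\Lg$-formula. Such a formula can be computed from $\beta$ and $\ell$.
\end{proposition}

\begin{proof}
The class $\PM^1_\ell$ is defined by an $\Lg_1$-formula $\nu(x_0,\dots,x_\ell)$. Identify $\Lg$-formulas with their translations in these variables. If two members of the class satisfy the same $\Lg$-formulas, then they have $\omega$-saturated elementary extensions that are l-bisimilar by (B3). So they agree on $\beta$.

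By compactness, each model of $\nu\land\beta$ therefore satisfies some $\Lg$-formula $\psi$ with $\nu\land\psi\vDash\beta$. By compactness again, $\nu\land\beta$ implies a finite disjunction $\varphi$ of such formulas. Thus $\nu\to(\beta\leftrightarrow\varphi)$ is valid, and some such $\varphi$ can be found by enumerating first-order proofs. \qed
\end{proof}

So an invariant formula $\alpha(u,v,x)$ is expressible on each $\PM^1_\ell$, at a modal depth bounded by a computable function of $\ell$. Nothing better can be said about this bound.

\begin{theorem}\label{thm:depth}
For every computable $F:\N\to\N$ there is an $\Lg_1$-formula $\alpha(u,v,x)$, invariant on $\PM^1$, with the following property. For all sufficiently large $\ell$, two finite members of $\PM^1_\ell$ disagree on $\alpha$ but agree on all $\Lg$-formulas of modal depth at most $F(\ell)$. The vocabulary of $\alpha$ does not depend on $F$.
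\end{theorem}

\begin{proof}
Choose a machine $T_k$ that halts on every input $n$, after at least $\max_{j\le 2n}(j+F(j))$ steps. With a new atom $q$, let
$$\alpha(u,v,x):=(c\land\mathsf{end})^1(u,v,x)\land\exists z\,(\chi_k\land q)^1(u,v,z).$$
We claim that $\alpha$ holds at $\lr{\M,S}\in\PM^1$ iff
\begin{equation}\label{eq:star}
\M,S\vDash c\land\mathsf{end}\land\blacklozenge^d(\chi_k\land q)\quad\text{for some }d\in\N.
\end{equation}
Suppose (\ref{eq:star}) holds. Since $\chi_k$ implies $\err_1$, the list is still $\lr{uv}$ after the $d$ steps. So their endpoint is a witness $z$ for $\alpha$.

Conversely, let $z$ witness $\alpha$. Since $T_k$ is total, Lemma \ref{lem:grid} shows that the component $K$ contains both $x$ and an exit. Walk within $K$ from $x$ to the exit, and then step to $z$. By Lemma \ref{lem:spy}(c), this adds nothing to the list. So (\ref{eq:star}) holds. The claim and (B2) show that $\alpha$ is invariant on $\PM^1$.

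Now let $\ell\ge 2k+4$, $n=\ell-k-2$, $\sigma=1^k0^{n+1}$ and $N=\ell+F(\ell)$. As $\ell\le 2n$, the machine $U$ makes at least $N$ steps on $\sigma$. Take two copies of $\lr{\mathcal{G}(\sigma,N),S_\ell}$. Let $q$ hold only at $z$ in the first, and nowhere in the second. By Lemma \ref{lem:model}, $\alpha$ is true in the first and false in the second.

Every path from a point of $S_\ell$ to $z$ passes through an exit, so its length is at least $N-\ell+1>F(\ell)$. No link can be added in these models, and each move extends the history by at most one step. Hence no sequence of at most $F(\ell)$ moves makes $z$ the current point. By induction, the two copies agree on formulas of depth at most $F(\ell)$. \qed
\end{proof}

\subsection{No Effective Syntax}

Theorem \ref{thm:depth}, applied with $F(\ell)=\ell$, already refutes (B4) on $\PM^1$. The usual response would be to look for missing operators, such as `at the previous mistake' or a `since' along the list. We show that no effective list of first-order operators is enough.

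\begin{definition}[Effective Language]
An effective language is a computable family of $\Lg_1$-formulas $\beta_{i,\ell}(x_0,\dots,x_\ell)$, for $i,\ell\in\N$. Its $i$-th property holds at $\lr{\M,S}$, with $S$ of length $\ell$, iff $\M\vDash\beta_{i,\ell}[S]$. The language is invariant if all its properties are invariant on $\PM^1$.
\end{definition}

This is the sense in which \cite{blp} shows SLL to be a fragment of first-order logic: there is one translation for each length of history. The definition also covers every non-empty r.e.\ set of $\Lg_1^\preceq$-formulas in one free variable, and, on $\PM^1$, every non-empty r.e.\ set of $\Lg_1$-formulas $\alpha(u,v,x)$.

\begin{theorem}\label{thm:syntax}
For every invariant effective language there is an $\Lg_1$-formula $\alpha(u,v,x)$ that is invariant on $\PM^1$ and differs from each property of the language at some finite member of $\PM^1$. The formula can be taken from a fixed finite vocabulary. In particular, no r.e.\ set of invariant first-order formulas contains all invariant ones up to equivalence on $\PM^1$.
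\end{theorem}

\begin{proof}
By Proposition \ref{prop:fixed}, we can compute formulas $\varphi_{i,\ell}\in\Lg$ equivalent to $\beta_{i,\ell}$ on $\PM^1_\ell$. Let $F(\ell)$ be the largest modal depth of $\varphi_{0,\ell},\dots,\varphi_{\ell,\ell}$. This function is computable, so Theorem \ref{thm:depth} provides a formula $\alpha$. Given $i$, take $\ell\ge i$ sufficiently large. The two finite pointed models of that theorem agree on $\varphi_{i,\ell}$, and hence on the $i$-th property. They disagree on $\alpha$, so $\alpha$ differs from that property at one of them. \qed
\end{proof}

\begin{remark}
This says more than that invariance is undecidable. Invariance under ordinary bisimulation is undecidable too \cite[Theorem 4.1]{bcy}, yet basic modal logic is an effective syntax for it, over all models and over finite ones \cite{rosen}.
\end{remark}

\subsection{Fixpoints}

By (\ref{eq:star}), the formulas used above can be expressed with a least fixpoint. One might therefore hope that fixpoints cover all invariant first-order properties. Over $\PM$ they do not, for a different reason.

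Let $\Lg_\mu$ be the modal $\mu$-calculus with our four modalities. It is interpreted on the transition system of pointed models and moves, or equivalently on states. We use its standard evaluation game \cite{bw}. This is a parity game whose positions pair a subformula with a state, and Verifier wins at the initial position iff the formula is true.

\begin{theorem}\label{thm:fix}
There is an $\Lg_1^\preceq$-formula in one free variable that is invariant on $\PM$ but is not equivalent to any $\Lg_\mu$-formula, even over the finite members of $\PM$.
\end{theorem}

\begin{proof}
The idea is to use the mistakes as names for finitely many points, and then to compare sets built from those points. Write $\boxdot\varphi$ for $\blacksquare(\neg f\to\varphi)$. With a new atom $p$, put
\begin{align*}
\eta&:=p\land\Diamond\top\land\Box\mk,\qquad\qquad\lambda_j:=\dn\cut(\eta\land\err_j),\\
\gamma&:=[-]_1(p\land\Box\blacklozenge f)\ \land\ \textstyle\bigwedge_{i\le3}\boxdot^i\neg p\ \land\ \boxdot^4([-]_1\blacklozenge f\land\dn\cut\eta).
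\end{align*}
Let $\sim_0$ be equality. Let $y\sim_{i+1}y'$ say that every non-flag successor of either point is $\sim_i$-related to a non-flag successor of the other. Let $\delta(x)$ say that any two non-flag successors of $x$ are $\sim_3$-related. This is an $\Lg_1$-formula, and the formula we want is $\gamma^\dagger(x)\land\delta(x)$.

\smallskip
\noindent\textit{Invariance.} Suppose $\gamma$ holds at $\lr{\M,L,x}$, where $L=\lr{a_0b_0,\dots,a_{n-1}b_{n-1}}$. Let $C_j$ be the set of cell successors of $a_j$ in $\M\ominus a_jb_j$. By the first conjunct of $\gamma$, the point $a_j$ satisfies $p$, and all members of $C_j$ are unmarked in that model.

A \textit{descent} is a sequence of at most four steps from $x$, each to a non-flag. Consider a descent of length $4$ ending in $y$. By the second conjunct, the links it appends to $L$ have tails where $p$ fails. By the third, the resulting list is clean and $y$ can be marked. After marking $y$ and cutting $a_jb_j$, the formula $\eta$ holds iff $C_j=\{y\}$. So, after this descent,
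$$\lambda_j\text{ holds}\quad\text{iff}\quad j<n\text{ and }C_j=\{y\}.$$
Call the set of these $j$ the \textit{type} of the descent. It is non-empty by the third conjunct. Hence two descents of length $4$ have the same type iff they have the same endpoint.

Define the type of a shorter descent as the set of types of its one-step extensions. By induction on $i$, two descents of length $4-i$ have the same type iff their endpoints are $\sim_i$-related. So $\delta(x)$ holds iff the type of the empty descent has at most one element. By (B2), l-bisimilar pointed models agree on $\gamma$ and on each $\lambda_j$. By the back and forth conditions for $\blacklozenge$, their empty descents then have the same type. Thus $\gamma^\dagger\land\delta$ is invariant.

\smallskip
\noindent\textit{Undefinability.} Let $\varphi\in\Lg_\mu$ be in negation normal form, with $s$ subformulas. Choose $n$ with $s2^n<2^{2^n}$. Let $B_0=\{d_0,\dots,d_{n-1}\}$, and for $i<3$ let $B_{i+1}$ be a disjoint copy of the power set of $B_i$. For $\mathcal{Y}\subseteq B_3$, define $\M_{\mathcal{Y}}$ as follows.
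\begin{itemize}
\item[$\bullet$] The points are $a_0,\dots,a_n$, a flag $o$, and the members of $B_0,\dots,B_3$. The cells are the $d_j$, the only flag is $o$, and $p$ holds exactly at $a_0,\dots,a_{n-1}$.
\item[$\bullet$] The wrong links are $a_ja_{j+1}$ and $d_jo$, for $j<n$.
\item[$\bullet$] The other links, which form $R_2$, are $a_jd_j$ and $a_jo$ for $j<n$, the links from each set to its elements, and the links from $a_n$ to the members of $\mathcal{Y}$.
\end{itemize}
Take the history $\lr{a_0,\dots,a_n}$, with list $L$. Then $\gamma$ holds: on reaching $d_j$, mark it and cut $a_ja_{j+1}$. Also, $\sim_3$ is equality on $B_3$. So $\gamma^\dagger\land\delta$ holds iff $|\mathcal{Y}|\le1$.

Call a state \textit{low} if no path leads from its current point to $a_n$, where paths of length $0$ count. Every $\cut$-move leads to a low state, and every move from a low state leads to a low state. The links leaving $a_n$ are correct and cannot be traversed from a low state. So the evaluation game on low states does not depend on $\mathcal{Y}$. The reachable states that are not low have the form $\lr{\M_{\mathcal{Y}}\ominus D,L,a_n}$, where $D$ is one of the $2^n$ sets of links $d_jo$.

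For $Y\in B_3$, let its \textit{signature} be the set of pairs $(\psi,D)$ such that Verifier wins from the subformula $\psi$ at the low state $\lr{\M_{\mathcal{Y}}\ominus D,L,Y}$. There are at most $2^{s2^n}<|B_3|$ signatures. Hence two distinct $Y,Z\in B_3$ have the same one.

The winner of a parity play does not depend on a finite prefix. So we may stop the game at the first low state, and award it to the player who wins from there. In the stopped game, passing from $\mathcal{Y}=\{Y\}$ to $\mathcal{Y}=\{Y,Z\}$ has just one effect. Next to each move to a terminal position at $Y$, it adds a move to a terminal position at $Z$ with the same winner. So $\varphi$ has the same truth value in both pointed models, whereas $\gamma^\dagger\land\delta$ does not. \qed
\end{proof}

\section{Satisfiability and Validity after a Mistake}\label{sec:sat}

We turn to the fate of (B1). Recall that $\{k\mid T_k\text{ halts on every input}\}$ is $\Pi^0_2$-complete \cite{soare}.

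\begin{theorem}\label{thm:valid}
Validity in $\PM^1$ and validity in $\PM$ are $\Pi^0_2$-complete. The corresponding satisfiability problems are $\Sigma^0_2$-complete. This holds already for formulas whose only modalities are $\blacklozenge$ and $\cut$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:laws} and (B1), SLL$^*$ is $\Pi^0_2$. So is validity in $\PM^1$, since $\varphi$ is valid there iff $\err_1\to\varphi$ is in SLL$^*$. For hardness, let
$$\psi_k:=\err_1\land c\land\mathsf{end}\land\blacklozenge(\chi_k\land\Box\neg h).$$
It suffices to show that $\psi_k$ is satisfiable iff $T_k$ diverges on some input; note that $\psi_k$ can only hold in $\PM^1$.

Suppose $\M,S\vDash\psi_k$, and let $uv$ be the mistake of $S$. As $\chi_k$ implies $\err_1$, we have $\M,\lr{uv},z\vDash\chi_k\land\Box\neg h$ for some $z$. Then $C$ contains no exit, and Lemma \ref{lem:grid} shows that $T_k$ diverges on some input.

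Conversely, suppose $T_k$ diverges on $n$. Let $\sigma=1^k0^{n+1}$ and $\ell=|\sigma|+1$. The model $\mathcal{G}(\sigma,\omega)$ has no exits, and has a correct link from $(\ell,0)$ to $z$. By Lemma \ref{lem:model}, $\mathcal{G}(\sigma,\omega),S_\ell\vDash\psi_k$. \qed
\end{proof}

Together with Proposition \ref{prop:laws}, this has a consequence for SLL in its original sense.

\begin{corollary}
No proof system with an r.e.\ set of theorems is sound and complete for {\rm SLL}$^*$. Interchangeability of formulas in {\rm SLL} is $\Pi^0_2$-complete, although {\rm SLL} is r.e.
\end{corollary}

\begin{remark}
Take $(\ell,0)$ as the goal node. Then $S_\ell$ is a Gettier case: Learner's first inference is wrong, all later ones are correct, and she reaches the goal while Teacher stays silent. The reduction works for every class of pointed models that contains these positions. So the laws of Gettier cases are not recursively axiomatizable either.
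\end{remark}

Finally, we determine which operators are responsible.

\begin{theorem}\label{thm:frag}
Let $O$ be a set of modalities of $\Lg$, and $\Lg_O$ the fragment that uses only these. Then $\mathrm{SLL}^*\cap\Lg_O$ is
\begin{itemize}
\item[(a)] $\Pi^0_2$-complete, if $O$ contains $\blacklozenge$ and $\cut$;
\item[(b)] equal to $\mathrm{SLL}\cap\Lg_O$, and hence r.e., if $O$ omits $\cut$;
\item[(c)] decidable, if $O$ omits $\blacklozenge$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{thm:valid}.

(b) Relate two states if they have the same $W$, $V$, $R_1$ and current point, the same set $R_2\setminus R_1$, and the same unlisted wrong links. Related states allow the same $\blacklozenge$-, $\lr{-}_2$- and $\lr{+}$-moves, and these lead to related states. So they agree on $\Lg_O$. Any state $\lr{\M,L,x}$ is related to the state $\lr{\M',\lr{},x}$, where $\M'$ adds the links of $L$ to $R_2$. The latter is the state of a member of $\PM^\bullet$.

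(c) Let $\varphi$ have depth $d$. Represent a state with list $\lr{a_0b_0,\dots,a_{n-1}b_{n-1}}$ and current point $a_n$ by a word and two counters. The word gives the values of the atoms of $\varphi$ at $a_0,\dots,a_n$. The counters give the number of unlisted wrong links and the size of $R_2\setminus R_1$. The moves $\lr{-}_2$ and $\lr{+}$ decrease the respective counter by one. A $\cut$-move goes from a position $i$ to a position $j<i$, and adds $i-j-1$ to the first counter.

For a formula of depth $d$, all counter values from $d$ upwards, including infinite ones, are equivalent. By induction, for each pair of values in $\{0,\dots,d\}$ we can therefore compute a first-order formula over words with order, in one free position, that expresses $\varphi$. Every non-empty word occurs with every pair of values: take a path of wrong links and add disjoint pairs. So validity reduces to the first-order theory of finite words, which is decidable \cite{buchi}. \qed
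\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

\textbf{Summary} We have studied SLL at the positions that arise during a lesson. As long as Learner stays on the right path, its axiomatizability and its characterization theorem are unaffected. After one mistake, validity is $\Pi^0_2$-complete, and the invariant first-order properties cannot be captured by any invariant effective language. Over all histories, some invariant first-order property also escapes the fixpoint extension of SLL.

\vspace{.3cm}

\noindent\textbf{Relevant and Future Research} The closest earlier work is \cite{blp}, with its journal version \cite{blpj}. The undecidability proof of \cite{blp} reduces the tiling problem for $\N^2$ and gives $\Pi^0_1$-hardness of satisfiability, which is optimal on $\PM^\bullet$ by (B1). To our knowledge, neither the exact complexity nor the characterization problem has been studied for arbitrary histories. For sabotage modal logic, whose formulas are evaluated at points, the distinction does not arise and the characterization theorem holds \cite{abg}. Our two notions of validity parallel the anchored and floating semantics of temporal logic \cite{mp}.

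Several of our tools are borrowed. Spy points come from \cite{bs}, and recognizing a point by a deleted link is used in \cite{afhm,blp}. The encoding of computations by tiles is standard \cite{harel}. Non-computable growth of formulas in classical model-theoretic theorems appears in \cite{gurevich,cf}, and diagonalization against an effective syntax is used for finite database queries in \cite{st}. A counterexample discussed in \cite[Section 3.3]{bcy} uses finiteness of the model to make a quantified point reachable; in Theorem \ref{thm:depth}, that role is played by a finite history together with a total machine. Comparing iterated power sets by short first-order formulas is familiar from succinctness arguments such as \cite{dgks}.

Some questions remain. Proposition \ref{prop:fixed} uses compactness, so Theorem \ref{thm:syntax} does not cover languages that are invariant only on finite models. Is there an effective syntax in that setting? The proof of Theorem \ref{thm:fix} uses unboundedly many mistakes; does one suffice there as well? Finally, our results leave open the question of \cite{blp} whether SLL has a natural Hilbert-style calculus. They do show that such a calculus cannot be obtained by first axiomatizing all the laws that survive every move, and then adding $[-]_1\bot$ for the starting node.

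\end{document}
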